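# Collaborative Learning with Limited Memorization and a Corrupted Majority: The Exact Reliability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ finite-state agents that exchange tokens in order to learn the best of $K$ Bernoulli arms, while a fraction $\tau$ of them is corrupted. Let $\Delta$ be the gap between the two best arms, and let $1-\delta$ be the required fraction of correct honest agents. Li et al. (2022) obtained a tolerance of order $\delta\Delta$ with $K+1$ states per agent. We determine the largest tolerance attainable with any number of states that does not depend on $\Delta$ and $\delta$. If tokens take $q$ values, the threshold is exactly $1-1/q$. Below it, $O_q(K)$ states and $O(\log N)$ tokens per round suffice for all $\Delta$ and $\delta$ in a large enough population. Thus an arbitrarily small constant fraction of honest agents can learn, using constant-size tokens and constantly many extra bits. At or above the threshold, collaboration is useless and $\Omega(\Delta^{-1}\log(1/\delta))$ states are necessary. Our tokens say nothing about the arms. They drive a family of clocks that the adversary cannot disable all at once. The learning time is $\exp(\mathrm{poly}(1/\Delta))$, and we show that a time of this form is unavoidable.

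## 1 Introduction

An agent with a fixed number of memory states cannot reliably tell two similar arms apart. To find the better arm with probability $1-\delta$ when the means differ by $\Delta$, it needs $\Omega(\Delta^{-1}\log(1/\delta))$ states, however long it plays [3, 4]. A large group escapes this bound. If agents try out each other's adoptions, $K+1$ states are enough for every gap [7].

Li et al. [1] asked how much of this benefit survives corruption. They showed that the proportion of honest agents adopting the best arm keeps growing, up to the level $1-\delta$, if

$$\tau<\frac{\delta\,(p_1-p_2)}{\delta p_1+(1-\delta)p_2},\tag{1}$$

where $p_1>p_2$ are the two largest means. For $p_2$ bounded away from zero this is $O(\delta\Delta)$. It vanishes exactly when a lone agent would need a large memory.

One might expect this to be inherent. The recommendation of a small automaton carries only a faint signal, which a few liars can cancel. A corrupted majority can even impersonate a whole honest population facing different arms.

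In this paper we show that neither obstacle is binding. For tokens from an alphabet of size $q\ge2$, we prove the following.

1. If $\tau<1-1/q$, then $\log_2K+O(q^2\log q)$ bits of memory suffice for all $\Delta$ and $\delta$. The adversary may see every state and every reward (Theorems 1 and 2).
2. If $\tau\ge1-1/q$, then every protocol needs $\Omega(\Delta^{-1}\log(1/\delta))$ states (Theorem 3).
3. For every constant $\tau>0$, a protocol with $m$ states needs $\exp(\Omega(\Delta^{-1/m}))$ rounds in a large population (Theorem 4).

With the $K$-valued tokens of [1], the bound (1) is therefore replaced by $\tau<1-1/K$, and this is optimal.

It is classical that finite memory suffices if an external clock is supplied [2]. Our task is to obtain such a clock from a mostly corrupted population whose members cannot count beyond a constant. The algorithm repeats three stages.

- **Polling.** The agents ask which of $q$ disjoint sets contains their state. The adversary can add tokens but cannot remove them, so each poll correctly rules out near-unanimity for at least one set.
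- **Ticking.** These answers drive $q-1$ nested clocks. The adversary can stall a clock, but it must then let a faster one run.
- **Adopting.** Each agent privately tests arms between ticks. The test is safe under any sequence of ticks, and it makes progress whenever the ticks are regular.

Sec. 2 reviews earlier work and Sec. 3 gives the model. Sec. 4 presents the algorithm, Sec. 5 contains the analysis and the lower bounds, and Sec. 6 concludes.

## 2 Related Work

For a single agent, Cover [2] showed that time-varying rules with finite memory solve the two-armed bandit and binary testing problems. His rules wait for long runs of successes in blocks of prescribed length. Our adopting stage takes this idea from him, and adds a decoy that protects it against adversarial block lengths. Hellman and Cover [3, 4] found the limits of time-invariant rules; see [5] for a survey. Theorem 3 is a reduction to their bound. We include a short derivation by the Markov chain tree theorem, in the manner of Leighton and Rivest [9].

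Collaborative learning with bounded memory was studied without corruption by Celis et al. [6] and Su et al. [7]. Vial et al. [8] handle malicious agents, but each honest agent stores reward statistics and could learn alone. The closest work is [1]. We know of no earlier protocol that tolerates a corrupted majority with memory independent of the gap, and of no earlier threshold determined by the token alphabet.

Phase clocks are a standard tool for fault-free population protocols [10]. Under random sampling, Boczkowski et al. [11] synchronize clocks despite $N^{1/2-\epsilon}$ Byzantine agents. Busch and Kowalski [12] keep phases aligned despite a small constant fraction. In these works every agent stores a counter as long as the phase, which we cannot afford. Clock synchronization with signatures tolerates a faulty majority [13], but assumes identities and hardware clocks. Our ticking stage draws on the ideas of approximate agreement [14] and the Byzantine firing squad [15]. Theorem 4 is a reduction to the coin problem for branching programs [16, 17].

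## 3 System Model and Problem Description

| Symbol | Meaning |
|---|---|
| $N$, $n$ | numbers of all agents and of honest agents |
| $K$, $\Delta$ | number of arms and lower bound on the gap |
| $q$, $\ell$ | alphabet size and number of tokens received per round |
| $m$ | number of memory states |
| $Q(r)$ | fraction of honest agents adopting the best arm after round $r$ |

### 3.1 Multi-Agent Communication

Rounds are synchronous. In each round every agent displays a symbol from $\{1,\dots,q\}$. Let $y$ be the frequency vector of the $N$ symbols. Every honest agent receives $\ell$ tokens, drawn independently from $y$.

This is the uniform sampling that the random walks of [1] approximate on a general graph. Remark 1 transfers our algorithm to those walks.

### 3.2 Collaborative Learning

There are $K\ge2$ arms $a_1,\dots,a_K$. Each pull of $a_k$ gives an independent $\mathrm{Bernoulli}(p_k)$ reward. An instance has *gap $\Delta$* if one mean, denoted $p_*$, exceeds all the others by at least $\Delta$. An agent pulls at most one arm per round. Throughout, $\Delta,\delta\in(0,1/2)$.

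### 3.3 Limited Memorization

An *$m$-state protocol* is a randomized, time-invariant automaton. All honest agents run it from the same initial state. The state determines the displayed symbol and the adoption, which may be null. The arm is chosen from the state and the current tokens. The next state is chosen from these, the arm and the reward.

As in [1], the tokens of the current round are not charged to memory. Everything kept between rounds is charged, and the round number is not available. As in [3, 4], transition probabilities are arbitrary constants, which may depend on $\Delta$ and $\delta$. The upper and lower bounds use the same conventions.

### 3.4 Adversary Model

A fixed set of at most $\tau N$ agents is corrupted. In each round the adversary chooses their symbols, knowing the instance and the entire past, including all current honest states. As in [1], it falsifies the contents of its own tokens but does not control their delivery.

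We call $\tau$ *tolerable with $q$ symbols* if for every $K$ there is an $m$ with the following property. For all $\Delta,\delta$ and all sufficiently large $N$, some $m$-state protocol, with some $\ell$, satisfies

$$\liminf_{r\to\infty}\mathbb E\,Q(r)\ge1-\delta\tag{2}$$

on every instance of gap $\Delta$ and against every adversary.

## 4 Our Collaborative Learning Algorithm

### 4.1 Algorithm Details

Fix $q\ge2$ and $\tau<1-1/q$, and put $\eta=(1-\tau-1/q)/3$. Define

$$B=2q,\quad Z=8(B+1),\quad D=2(Z+B),\quad H=8D,\quad G=4H,$$

$$C=\Big\lceil\frac{2q}{\eta}\ln\frac{2q}{\eta}\Big\rceil,\qquad U=C+3,\qquad \ell=\lceil6G^2\eta^{-2}\ln N\rceil .$$

The remaining parameters affect only transition probabilities. Let $V_1=2\lceil200q\ln(4/\delta)\rceil$. For the *levels* $j=1,\dots,q-1$ in turn, let

$$\varepsilon_j=\frac{\delta}{4qV_j},\quad \kappa_j=\Big(\frac{\varepsilon_j}{2K}\Big)^{5/\Delta},\quad M_j=\lceil\kappa_j^{-2U-1}\rceil,\quad V_{j+1}=2U(M_j+1)V_j .$$

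Then let

$$S=V_q\big(H+\lceil4\ln(1/\kappa_{q-1})\rceil\big),\quad W_j=\frac S{V_j}\ \ (j\le q),\quad L_j=W_{j+1},\quad \nu_j=\frac{\ln(1/\kappa_j)}{L_j}.$$

The $W_j$ are integers. Since $\kappa_j$ and $L_j$ decrease with $j$, every level satisfies

$$W_j=2U(M_j+1)L_j,\qquad L_j\ge H,\qquad \nu_j\le\tfrac14,\qquad K\kappa_j\le\tfrac12.\tag{3}$$

The *clock state* of an agent consists of a bit $b_j$ and a register $R_j\in\mathbb Z_H$ for each level, all initially $0$. We use the following sets of clock states:

- $E_j=\{b_1=\dots=b_{j-1}=1,\ b_j=0\}$ for $j<q$;
- $E_q=\{b_1=\dots=b_{q-1}=1\}$;
- $A_{j,e}=\{R_j\in\{e,e+1\}\}$ for $j<q$ and $e\in\mathbb Z_H$.

A *poll* is a list of $q$ disjoint sets. One poll is $(E_1,\dots,E_q)$. The others are $(A_{j,e_1},\dots,A_{j,e_q})$, for every level $j$ and every set of $q$ distinct residues $e_1,\dots,e_q$ of equal parity. There are $F=1+2(q-1)\binom{H/2}{q}$ polls.

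A *step* consists of $F$ rounds, one for each poll. Stages (2) and (3) below take place in the last round of the step. We put $T=FS$.

**(1) Polling.** An agent displays the index of the set in the current poll that contains its clock state, or $1$ if there is none. If symbol $c$ has frequency $z$ among its tokens, it gives the $c$-th set the grade

$$\frac1G\Big\lfloor G\min\Big\{1,\max\Big\{0,\frac{z-1/q}{\eta}\Big\}\Big\}\Big\rfloor .$$

Its *score* $s(A)$ for a set $A$ is the smallest grade it gave to $A$ during the step.

**(2) Ticking.** Let $\|x\|$ be the distance from $x$ to $H\mathbb Z$. Let $w$ be the $H$-periodic function on $\mathbb Z$ with $w(x)=1-x/H$ for $1\le x\le H$. For each level $j$, the agent adds to $R_j$ the increment

$$d_j=\Big\lfloor\frac{\|R_j\|}{8}+D\big(1-s(E_j)\big)-\sum_{e\in\mathbb Z_H}s(A_{j,e})\,w(R_j-e)\Big\rfloor.\tag{4}$$

It *ticks* at level $j$ if, for the old value of $R_j$, the interval $(R_j,R_j+d_j]$ contains a point of $H/2+H\mathbb Z$.

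It also tosses a level-$j$ coin with heads probability $\eta/(2qL_j)$. A tick sets $b_j\leftarrow0$. If there is no tick, heads sets $b_j\leftarrow1$.

**(3) Adopting.** Until it adopts an arm, the agent keeps a current level $j$ and a status. The status is *idle*, *waiting*, or a *candidate*. A candidate is either an arm or the *decoy*. Initially $j=1$ and the status is idle. The agent performs three operations in order.

- *Test.* If the candidate is an arm, pull it, and on reward $0$ become waiting with probability $\nu_j$. If the candidate is the decoy, become waiting with probability $2\nu_j$.
- *Decide.* This happens only if the agent ticks at level $j$ in this step. If it holds an arm, it adopts that arm permanently. If it holds the decoy, it becomes idle. If it is waiting, it draws a candidate: each arm with probability $\kappa_j$, and the decoy otherwise.
- *Renew.* With probability $1/W_1$, *switch*: choose a uniformly random level and become idle. Otherwise, with probability $1/W_j$, *restart*: become waiting.

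An agent that has adopted an arm continues to run stages (1) and (2).

### 4.2 Discussion

The bits are random timers. One bit is unreliable, but the fraction of honest agents with $b_j=1$ measures the time since the last level-$j$ tick. A low score for $E_j$ therefore signals that time has passed, provided the bits of the earlier levels are mostly on.

The agents cannot simply tick when this score is low. The adversary could hold a frequency at the cutoff, so that sampling noise splits the honest agents. The registers prevent this. In (4), the middle term pushes a register away from $0$, the first term then carries it around the circle, and the sum keeps the honest registers together.

The next two propositions hold in every execution.

**Proposition 1.** *In every step, each agent gives score $0$ to some $E_j$. Moreover, $\sum_e s(A_{j,e})\le B$ for every level $j$.*

*Proof.* In each poll some symbol has frequency at most $1/q$, so some set gets grade $0$. This proves the first claim. It also shows that at most $q-1$ of the sets $A_{j,e}$ with $e$ of a given parity have positive score. ∎

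**Proposition 2.** *The increments have the following properties.*

- *(a) $-B\le d_j\le3H/16$.*
- *(b) If $\|R_j\|\ge Z$, then $d_j\ge1$.*
- *(c) If $s(E_j)=1$, then $d_j\le\|R_j\|/8$.*
- *(d) If $s(E_j)=0$, then $d_j\ge D-B$.*

*Proof.* By Proposition 1, the sum in (4) lies in $[0,B]$. Now use $\|R_j\|\le H/2$, $D=H/8$ and $Z/8=B+1$. ∎

In the analysis we regard each register as an integer, namely the sum of its increments. Put $\mu_k=kH-H/2$. By (a) and (b), a backward move starts within distance $Z$ of $H\mathbb Z$ and has length at most $B$. Since $Z+B<H/2$, a register that is at least $\mu_k$ stays so. Hence the $k$-th tick occurs when the register first reaches or passes $\mu_k$.

## 5 Analysis

We bound the resources in Sec. 5.1, prove that the algorithm learns in Sec. 5.2, and give the lower bounds in Sec. 5.3.

### 5.1 Complexity

**Theorem 1.** *The algorithm has $2^{O(q^2\log q)}K$ states. For a constant $c$ depending only on $q$ and $\tau$, it uses $\ell\le c\ln N$ tokens per agent and round, and*

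$$T\le(K/\delta)^{\,c/\Delta^{q-1}}.$$

*Proof.* An agent stores four things:

- the position within the step, with $F\le2^{O(q)}$ values;
- its clock state, with $(2H)^{q-1}$ values;
- a running minimum with $G+1$ values for each of the $q+(q-1)H$ sets;
- the data of stage (3), with $(q-1)(K+3)+K\le3qK$ values.

Since $G,H=O(q)$, the first claim follows. The bound on $\ell$ is immediate.

Let $\Lambda_j=\ln(8qKV_j/\delta)$, so that $\ln(1/\kappa_j)=5\Lambda_j/\Delta$. Then $\Lambda_1=O(\ln(qK/\delta))$ and

$$\Lambda_{j+1}\le\Lambda_j+\ln(6U)+5(2U+1)\Lambda_j/\Delta=O(U\Lambda_j/\Delta).$$

Iterating $q-1$ times and using $\ln T=O(q+\Lambda_q)$ completes the proof. ∎

### 5.2 Learnability

We first show that some clock always runs regularly for a while (Lemmas 1–5). We then show that this is enough for one agent to learn (Lemmas 6 and 7). Theorem 2 combines the two parts.

Let $\mathsf{Good}$ be the event that both of the following hold.

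- **(G1)** In each of the first $T$ rounds, every symbol frequency observed by an honest agent is within $\eta/(2G)$ of the corresponding entry of $y$.
- **(G2)** For every level $j$ and every $t\le S$, at most $\eta n/q$ honest agents toss some level-$j$ heads in steps $t,\dots,t+L_j-1$, and at most $\eta n/q$ toss no level-$j$ heads in steps $t,\dots,t+CL_j-1$.

**Lemma 1.** *Against every adversary,*

$$\mathbb P(\neg\mathsf{Good})\le2qTN^{-2}+2qS\,e^{-n\eta^2/(2q^2)}.$$

*On $\mathsf{Good}$, the following hold in each of the first $S$ steps, for every polled set $A$.*

- *(a) If at least $(1-\eta)n$ honest clock states lie in $A$, then every honest agent has $s(A)=1$.*
- *(b) The scores of any two honest agents for $A$ differ by at most $1/G$.*

*Proof.* Given the past and $y$, the tokens of a round are independent. By Hoeffding's inequality, each of the at most $qNT$ conditions in (G1) fails with probability at most $2e^{-\ell\eta^2/(2G^2)}\le2N^{-3}$. In each of the at most $2qS$ conditions in (G2), agents are counted independently, each with probability at most $\eta/(2q)$. Hoeffding's inequality gives the second term.

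Under the hypothesis of (a), in every poll containing $A$ its symbol has true frequency at least $(1-\eta)(1-\tau)\ge1/q+2\eta$. Its observed frequency is then at least $1/q+\eta$, so its grade is $1$.

For (b), two observed frequencies differ by at most $\eta/G$. The two grades thus differ by at most $1/G$, and taking minima preserves this. ∎

**Lemma 2.** *On $\mathsf{Good}$, after each of the first $S$ steps, any two honest registers of the same level differ by at most $1$. If an honest agent makes its $k$-th level-$j$ tick in step $t\le S$, then every honest agent makes its $k$-th level-$j$ tick in step $t-1$, $t$ or $t+1$.*

*Proof.* Suppose inductively that all honest level-$j$ registers lie in $\{v,v+1\}$. Write $s_i$ for the scores of agent $i$. This agent moves its register from $x$ to $\lfloor f_i(x)\rfloor$, where

$$f_i(x)=x+\frac{\|x\|}8+D\big(1-s_i(E_j)\big)-\sum_es_i(A_{j,e})\,w(x-e).$$

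We have $w(x+1)-w(x)=\mathbf 1[x\equiv0]-1/H$. Also $s_i(A_{j,v})=1$ by Lemma 1(a). Therefore

$$|f_i(v+1)-f_i(v)|\le\big|1-s_i(A_{j,v})\big|+\frac18+\frac BH\le\frac14 .$$

By Lemma 1(b), $|f_i(x)-f_{i'}(x)|\le(D+H)/G\le1/2$ for honest $i,i'$. So all the new values are within $3/4$ of each other before rounding, and within $1$ after rounding.

For the second claim, consider the first step in which an honest register reaches $\mu_k$. After it, all honest registers are at least $\mu_k-1$. Those equal to $\mu_k-1$ tick in the next step by Proposition 2(b). ∎

**Lemma 3.** *Let $t>H$. If an agent has no level-$j$ tick in steps $t-H,\dots,t+H$, then it has $s(E_j)>0$ in step $t$.*

*Proof.* After subtracting a multiple of $H$, its register stays in $[-H/2,H/2)$ throughout these steps. By Proposition 2(b), it exceeds $-Z$ within $H/2$ steps. By Proposition 2(a,b), it remains at least $-Z-B$ from then on.

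If $s(E_j)=0$ in step $t$, Proposition 2(d) takes the register to at least $-Z-B+D-B=Z$. It then gains at least $1$ per step and ticks within $H/2$ further steps. This is a contradiction. ∎

For $1\le j\le q$, call a step *$j$-ready* if the following hold for every $j'<j$:

- at the start of the step, at most $\eta n/q$ honest agents have $b_{j'}=0$;
- in the step, every honest agent has $s(E_{j'})>0$.

Every step is $1$-ready. On $\mathsf{Good}$, none of the first $S$ steps is $q$-ready. Indeed, in such a step Lemma 1(a) would give $s(E_q)=1$. All of $E_1,\dots,E_q$ would then have positive scores, contrary to Proposition 1.

**Lemma 4.** *Assume $\mathsf{Good}$, let $j<q$, and let $I\subseteq[1,S]$ be an interval of $j$-ready steps. Any two level-$j$ ticks of an honest agent in $I$ are at least $L_j$ steps apart.*

*Proof.* Let the agent make its $k$-th tick in step $t\in I$. By Lemma 2, every honest agent resets $b_j$ in step $t-1$, $t$ or $t+1$.

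Consider a step $u\in I$ with $t+2\le u<t+L_j$. An honest agent with $b_j=1$ at the start of step $u$ must have tossed heads in one of the steps $t,\dots,u-1$. By (G2), there are at most $\eta n/q$ such agents. Since $u$ is $j$-ready, at least $(1-\eta)n$ honest clock states lie in $E_j$. Hence $s(E_j)=1$ in step $u$.

By Proposition 2(a), after step $t+1$ the agent's register is less than $\mu_k+3H/8<kH$. By Proposition 2(c), a register in $[\mu_k,kH]$ cannot pass $kH$ in a step with $s(E_j)=1$. So it does not reach $\mu_{k+1}$ in any step of $I$ before $t+L_j$. ∎

Call an interval of $W_j$ steps *$j$-regular* for an agent if two conditions hold. First, its level-$j$ ticks in the interval are at least $L_j$ steps apart. Second, every subinterval of $UL_j$ steps contains one of these ticks.

**Lemma 5.** *On $\mathsf{Good}$, every interval of $W_1$ steps in $[1,S]$ contains, for some $j<q$, an interval that is $j$-regular for all honest agents.*

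*Proof.* Take the largest $j$ for which the given interval contains an interval $I$ of $W_j$ steps that are all $j$-ready. Then $1\le j<q$. Lemma 4 gives the first condition of regularity.

Suppose that some honest agent has no level-$j$ tick in $(C+3)L_j$ consecutive steps of $I$. By Lemma 2, removing the first and last of these steps leaves no level-$j$ tick of any honest agent. So $I$ contains an interval $J$ of $(C+2)L_j$ steps without honest level-$j$ ticks.

Consider the $L_j$ steps that follow the first $CL_j$ steps of $J$. At the start of each, at most $\eta n/q$ honest agents have $b_j=0$, by (G2). Each has at least $L_j\ge H$ steps of $J$ on either side, so Lemma 3 gives $s(E_j)>0$ for all honest agents. These $L_j=W_{j+1}$ steps are therefore $(j+1)$-ready, contradicting the choice of $j$. ∎

We now turn to stage (3). A *block* of length $x$ runs from one tick of the current level to the next, $x$ steps later. A candidate drawn at its start is tested $x$ times. Arm $a_k$ survives a test with probability $\rho_k=1-\nu_j(1-p_k)$, and the decoy survives with probability $\rho_0=1-2\nu_j$. Given that a candidate is drawn, the block ends in a correct adoption, a wrong adoption, or idleness with the respective probabilities

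$$P_*(x)=\kappa_j\rho_*^x,\qquad P_\times(x)=\kappa_j\sum_{a_k\text{ not best}}\rho_k^x,\qquad P_0(x)=(1-K\kappa_j)\rho_0^x .$$

Otherwise a fresh candidate is drawn for the next block.

**Lemma 6.** *On every instance of gap $\Delta$, the following hold for every level $j$.*

- *(a) $P_\times(x)\le\varepsilon_j\big(P_*(x)+P_0(x)\big)$ for all $x\ge1$.*
- *(b) If $L_j\le x\le UL_j$, then $P_*(x)\ge P_0(x)$ and $P_*(x)\ge1/M_j$.*

*Proof.* We omit the index $j$. We use (3), the identity $e^{-\nu L}=\kappa$, and the bound $1-u\ge e^{-2u}$ for $0\le u\le1/2$.

(a) If $x\ge L/5$, each inferior arm satisfies

$$(\rho_k/\rho_*)^x\le e^{-\nu\Delta x}\le\kappa^{\Delta/5}=\varepsilon/(2K).$$

Thus $P_\times\le\varepsilon P_*$.

If $x<L/5$, then $P_0\ge\frac12e^{-4\nu x}\ge\frac12\kappa^{4/5}$. Since $\kappa^{1/5}\le\varepsilon/(2K)$, we get $P_\times\le K\kappa\le\frac\varepsilon2\kappa^{4/5}\le\varepsilon P_0$.

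(b) We have $\rho_*\ge1-\nu$, and hence $\rho_0\le(1-\nu)^2\le e^{-\nu}\rho_*$. For $x\ge L$ this gives $P_0\le\kappa\rho_*^x=P_*$. For $x\le UL$ we have $P_*\ge\kappa e^{-2\nu UL}=\kappa^{2U+1}\ge1/M$. ∎

Divide $[1,S]$ into $V_1/2$ *epochs* of $2W_1$ steps. Call an agent's record of ticks *usable* if the second half of every epoch contains a $j$-regular interval for some level $j$. By Lemma 5, all honest records are usable on $\mathsf{Good}$.

**Lemma 7.** *Suppose stage (3) is run on a fixed usable record of ticks. With probability at least $1-\delta/2$, the agent has adopted the best arm by step $S$.*

*Proof.* Switches and restarts are independent of rewards and candidates, and we may imagine that they continue after an adoption. Each restart begins a *trial*, which lasts until adoption, idleness, or the next switch or restart.

*Wrong adoptions.* Condition on all switches and restarts. A level-$j$ trial then faces a fixed sequence of complete blocks, of lengths $x_1,x_2,\dots$. Let $u_i$ be the probability that it enters block $i$. By Lemma 6(a), it ends in a wrong adoption with probability

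$$\sum_iu_iP_\times(x_i)\le\varepsilon_j\sum_iu_i\big(P_*(x_i)+P_0(x_i)\big)\le\varepsilon_j .$$

The last inequality holds because the terms are probabilities of disjoint events. The expected number of level-$j$ trials begun by step $S$ is at most $S/W_j=V_j$. So a wrong adoption by step $S$ has probability at most $\sum_jV_j\varepsilon_j\le\delta/4$.

*Progress.* Condition on the history before an epoch, with no adoption so far. Let $I$ be a $j$-regular interval in the second half of the epoch. Consider three successive events.

1. There is a switch in the first half of the epoch, the last such switch chooses level $j$, and there is no switch in the second half. This has probability at least $\frac12\cdot\frac1q\cdot\frac14$.
2. There is a restart in the first half of $I$ and none in its second half. Given the first event, this has probability at least $\frac13\cdot\frac12$.
3. The agent has adopted some arm by the end of $I$.

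Assume the first two events. By (3), the second half of $I$ contains at least $M_j+1$ ticks. Unless the agent has already adopted, the last trial begun in $I$ therefore has at least $M_j$ complete blocks available within $I$. All have length in $[L_j,UL_j]$. By Lemma 6(b), the trial ends within these blocks with probability at least $1-1/e$, and at least half of this probability falls on adoption. So the third event has conditional probability at least $1/4$.

Each epoch thus produces an adoption with probability at least $1/(192q)$. All epochs fail with probability at most $e^{-V_1/(384q)}\le\delta/4$. ∎

Lemma 7 concerns fixed ticks, whereas the adversary can time its symbols after inspecting the candidates. The next proof removes this dependence.

**Theorem 2.** *Let $\tau<1-1/q$. On every instance of gap $\Delta$ and against every adversary, the algorithm satisfies $Q(r)\ge1-\delta$ for all $r\ge T$, except with probability at most*

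$$2qTN^{-2}+2qS\,e^{-n\eta^2/(2q^2)}+(N+1)^{qT}e^{-n\delta^2/2}.\tag{5}$$

*This is at most $1/N$ for all sufficiently large $N$.*

*Proof.* Draw all the randomness of the honest agents in advance. The *clock randomness* consists of the coins of stage (2) and one uniform variable per token, which determines that token as a function of $y$. The *learning randomness* of an agent consists of its rewards and its random choices in stage (3).

A *script* specifies how many corrupted agents display each symbol in each of the first $T$ rounds. There are at most $(N+1)^{qT}$ scripts.

Fix a script. Stages (1) and (2) never read the data of stage (3), so all ticks are determined by the clock randomness. Condition on that randomness. If all honest records are usable, then by Lemma 7 the honest agents fail independently, each with probability at most $\delta/2$. By Hoeffding's inequality, the event that all records are usable and more than $\delta n$ agents fail has probability at most $e^{-n\delta^2/2}$.

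Take a union bound over all scripts. The actual execution coincides with the execution under the script that the adversary ends up playing. On $\mathsf{Good}$, its records are usable. Together with Lemma 1, this bounds $\mathbb P(Q(T)<1-\delta)$ by (5). Adoptions are permanent, so the conclusion extends to all $r\ge T$.

Finally, $S$ and $T$ do not depend on $N$, and $n\ge(1-\tau)N$. This gives the last claim. ∎

**Remark 1 (general graphs).** The proof uses two properties of the sampling: the joint law of the received tokens depends only on $y$, and (G1) is likely. Suppose instead that each agent sends $O(\log N)$ tokens to independent uniform destinations. The first property holds by symmetry. The second holds by the Chernoff bound, after enlarging the constant in $\ell$. An agent that receives nothing uses the uniform frequency vector.

The walks of [1] are run until each destination has probability $1/N\pm N^{-3}$. Each walk can then be coupled to a uniform destination with error at most $N^{-2}$. Theorem 2 therefore holds for that dissemination scheme too, with an additional failure probability $O(\ell T/N)=o(1)$.

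**Remark 2 (population size).** The bound (5) is small once $N$ exceeds a polynomial in $T$. If the adversary sees all symbols and tokens but nothing of stage (3), the ticks are independent of the learning randomness, and the factor $(N+1)^{qT}$ disappears. With $\ell$ of order $\log(NT)$, a population polynomial in $\log T$ and $1/\delta$ then suffices.

### 5.3 Reliability

We now show that the tolerance of Theorem 2 is optimal and that its slowness is inherent. Both bounds hold for every $\ell$. They use two instances of gap $\Delta$, labelled $+$ and $-$:

$$p_1=\frac{1\pm\Delta}2,\qquad p_2=\frac{1\mp\Delta}2,\qquad p_3=\dots=p_K=0.$$

Let $\Omega_1$ and $\Omega_2$ be the sets of states that adopt $a_1$ and $a_2$.

**Theorem 3.** *Suppose $n\le N/q$. If an $m$-state protocol with $q$ symbols satisfies (2) on both instances against every adversary, then*

$$m\ \ge\ 1+\frac{\ln\frac{1-\delta}{\delta}}{\ln\frac{1+\Delta}{1-\Delta}} .$$

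*Proof.* Choose integers $N_1,\dots,N_q\ge n$ with sum $N$. In every round, the adversary tops up the count of each symbol $c$ to $N_c$. Then $y$ is constant, and the state of an honest agent is a homogeneous Markov chain.

Its transition matrices under the two instances agree entrywise within a factor $\lambda=(1+\Delta)/(1-\Delta)$. Delete the unreachable states, which are the same for both. Modify each chain so that it returns to the initial state with probability $\theta\in(0,1)$ in each round. The modified chains are irreducible and still agree within a factor $\lambda$.

Their stationary laws $\pi^\pm_\theta$ are averages of the original laws at times $r\ge0$, with weights $\theta(1-\theta)^r$. By (2), both $\pi^+_\theta(\Omega_1)$ and $\pi^-_\theta(\Omega_2)$ are at least $1-\delta-o(1)$ as $\theta\to0$.

The Markov chain tree theorem [9] says that the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities, of which there are at most $m-1$. The normalizing constants cancel in the following comparison:

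$$\pi^+_\theta(\Omega_1)\,\pi^-_\theta(\Omega_2)\le\lambda^{2(m-1)}\,\pi^-_\theta(\Omega_1)\,\pi^+_\theta(\Omega_2).$$

Letting $\theta\to0$ gives $(1-\delta)^2\le\lambda^{2(m-1)}\delta^2$, as required. ∎

**Corollary 1.** *A fraction $\tau$ is tolerable with $q$ symbols if and only if $\tau<1-1/q$.*

*Proof.* For $\tau<1-1/q$, apply Theorems 1 and 2 with $\delta/2$. For $\tau\ge1-1/q$, apply Theorem 3 with $N$ a multiple of $q$, and let $\Delta\to0$. ∎

**Remark 3.** For $K=2$ and $\delta\le1/4$, Theorem 3 has the right order. A lone agent can pull a random arm in each round, raise a counter on a reward from $a_1$, and lower it on a reward from $a_2$. If it stops at $\pm k$, it errs with probability at most $(1-\Delta)^k$. At $\tau=1-1/q$, the optimal number of states thus jumps from $O_q(1)$ to $\Theta(\Delta^{-1}\log(1/\delta))$.

For the time bound we use a theorem of Chattopadhyay et al. [17]. There is an absolute constant $c_0$ with the following property. If $T\ge3$ and $f:\{\pm1\}^T\to\{0,1\}$ is computed by an ordered read-once branching program of width $m$, then

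$$\sum_{|J|=k}|\hat f(J)|\le(c_0\ln T)^{mk}\qquad\text{for all }k\ge1.\tag{6}$$

**Theorem 4.** *Suppose exactly $\tau N$ agents are corrupted, where $0<\tau\le1/2$. Let $T\ge3$ be any integer with $N\ge8(q/\tau)^2\ln(20qT)$. If an $m$-state protocol with $q$ symbols has $\mathbb E\,Q(T)\ge3/4$ on both instances against every adversary, then*

$$\ln T\ \ge\ \frac1{c_0}\Big(\frac{\tau}{8\Delta}\Big)^{1/m}.$$

*Proof.* Suppose instead that $\gamma=\Delta(c_0\ln T)^m<\tau/8$. Consider an *isolated* agent whose tokens are drawn from a fixed sequence $y_1,y_2,\dots$. Let $x_r^\pm$ be the law of its state after round $r\le T$.

Generate its rewards from independent signs $\xi_1,\dots,\xi_T$ with mean $\pm\Delta$. In round $r$, arm $a_1$ pays if $\xi_r=1$, and arm $a_2$ pays if $\xi_r=-1$. Once the tokens and private coins are fixed, membership of the state in any given set is computed by a width-$m$ branching program on these signs. By (6) and averaging,

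$$d_{\mathrm{TV}}(x_r^+,x_r^-)\le2\sum_{k\ge1}\gamma^k\le\tau/2.\tag{7}$$

We choose the sequence inductively. Given $y_1,\dots,y_r$, let $u_c^\pm$ be the probability that the isolated agent displays $c$ in round $r+1$. By (7),

$$n\sum_c\max(u_c^+,u_c^-)\le(1-\tau)N(1+\tau/2)\le(1-\tau/2)N .$$

Since $q\le\tau N/4$, there are integers $N_c\ge n\max(u_c^+,u_c^-)+\tau N/(4q)$ with sum $N$. Put $y_{r+1}=(N_c/N)_c$. The resulting sequence is the same for both instances.

The adversary tops up the honest counts to $Ny_r$ in round $r$, for as long as this is possible. Until it fails, the honest agents can be coupled to $n$ independent isolated agents. By Hoeffding's inequality, it fails within $T$ rounds with probability at most $qTe^{-\tau^2N/(8q^2)}\le1/20$. Hence

$$\mathbb E^+Q(T)+\mathbb E^-Q(T)\le x_T^+(\Omega_1)+x_T^-(\Omega_2)+\tfrac1{10}\le1+\tfrac\tau2+\tfrac1{10}<\tfrac32 .$$

This contradicts the hypothesis. ∎

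A protocol that tolerates more than half of the agents being corrupted also tolerates fewer. So Theorem 4 applies throughout the range $0<\tau<1-1/q$, with $\min\{\tau,1/2\}$ in place of $\tau$.

## 6 Conclusion and Future Work

We have determined how far the tolerance of [1] can be raised without making memory depend on the gap or the target accuracy. The limit is $1-1/q$, and it is reached with a constant factor more states. The result concerns what is learnable in principle: both the learning time and the population required by Theorem 2 are very large, and Theorem 4 shows that the time cannot be made polynomial in $1/\Delta$.

Three questions remain. Our overhead of $O(q^2\log q)$ bits may be far from optimal. The best exponent of $1/\Delta$ in $\ln T$, as a function of $m$ and $q$, is unknown. Finally, the algorithm relies on a common initial state and on untargeted delivery of tokens, and it would be interesting to find the threshold when corrupted agents can also misroute the tokens they forward.
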